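# Safe Incomplete Multi-view Clustering in High Dimensions: Exact Limits and the Harm of Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

A method for incomplete multi-view clustering is safe if its use of incomplete samples does no harm. Existing guarantees concern a surrogate loss and do not say whether anything is gained. We determine what incomplete samples are worth for the true clustering error of linear encoders, when the dimensions are proportional to the sample size and the within-view covariances are unknown. The numbers of views and clusters are arbitrary constants, missingness may depend on the cluster, and no sample needs to be complete. A matrix fixed-point equation gives the best accuracy of any equivariant method based on first and second moments. When the semantic variables are Gaussian, it bounds every equivariant method. A polynomial-time algorithm attains this accuracy without imputation. Under random missingness, the equation yields a closed-form recovery threshold and a strict gain over the complete samples. Least-squares imputation behaves in the opposite way. With two views, one of them sometimes missing, it never helps, and it strictly degrades both encoders whenever the complete samples are informative. This holds for every positive weight on the imputed samples, and also for Gaussian maximum likelihood.

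## 1. Introduction

Multi-view clustering looks for a partition that several descriptions of the same objects share. In practice many objects lack some of these descriptions. Incomplete multi-view clustering (IMVC) often predicts the missing views from the available ones and then trains on the filled data (Lin et al., 2021).

Tang & Liu (2022) pointed out that this can be worse than discarding the incomplete samples. They attributed the damage to imputed views that are semantically inconsistent with the missing ones, and they proposed to learn weights for the imputed samples. Their guarantees compare a surrogate loss with that of a model trained on complete samples only. That model already minimizes the empirical loss in question, so the guarantees cannot exhibit a gain. They leave open the case in which every sample is incomplete. Two questions therefore remain: (i) by how much can incomplete samples lower the true clustering error, and (ii) does weighted imputation realize this gain?

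We answer both questions for linear encoders in a model whose dimensions are comparable to the sample size. Common benchmarks have such proportions. For example, BDGP has 2,500 samples and a view of dimension 1,750.

For the first question, we compute the optimal accuracy within a broad class of methods, for an arbitrary distribution of missing-view patterns. We also give an algorithm that attains it. The algorithm is therefore safe against every method in the class, whether that method discards, imputes or reweights samples. The main tool is an integration-by-parts identity that confines all recoverable information to a small, explicit subspace.

For the second question, the answer is negative already for two views and least-squares imputation. This is the maximum-likelihood prediction in the Gaussian model, yet no positive weight makes it beneficial. The optimal objective in the same setting fills the missing view with zeros.

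## 2. Related Work

This section reviews IMVC and the high-dimensional theory of multi-view learning.

**Incomplete multi-view clustering and safeness.** Both imputation-based methods (Lin et al., 2021) and imputation-free methods (Xu et al., 2022) are in use. Safeness was studied in semi-supervised learning (Li & Zhou, 2014) before Tang & Liu (2022) brought it to IMVC. Nakada et al. (2023) bound the error of linear contrastive learning with unpaired data. Tran & Li (2026) study inference for canonical directions from partially paired data. Even (2026) studies thresholds for Gaussian mixtures with missing data. Our concern is the exact limiting accuracy under general patterns of missing views and unknown covariances.

**High-dimensional multi-view learning.** For two complete views, Bao et al. (2019) found the phase transition of canonical correlation analysis (CCA), and Bykhovskaya & Gorin (2023) found its accuracy. Du et al. (2026) obtained information-theoretic thresholds and matching spectral algorithms for two-view models. Keup & Zdeborová (2024) and Yang et al. (2026) treat multi-view spiked models. The thresholds of Bao et al. and of the CCA model of Du et al. turn out to be the two endpoints of our two-view formula.

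Our operator plays the role of the Bethe Hessian of Saade et al. (2014). The proofs use integration by parts (Stein, 1981), the leave-one-out method of Silverstein & Bai (1995), and a concavity property going back to Ando (1979). The analysis of imputation is related to that of preprocessed spectral estimators by Lu & Li (2020).

## 3. Methodology

We first define the model and the notion of safeness. We then describe the algorithm and state the theorems.

### 3.1. Notation and Definition

There are $n$ independent samples and $m$ views. A sample has a hidden label $y$, a nonempty observed pattern $S\subseteq[m]$, and observed views
$$
\mathbf x^p=L_p\begin{pmatrix}a^p\\ \xi^p\end{pmatrix}\in\mathbb R^{d_p},\qquad p\in S. \tag{1}
$$
The matrices $L_p$ are invertible and unknown. The vectors $a^p\in\mathbb R^k$ are the semantic coordinates. The nuisance vectors $\xi^p$ are standard Gaussian, independent of each other and of $(y,a,S)$.

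The joint law of $(y,a,S)$ is fixed and unknown, so missingness may depend on $y$ and $a$. Given $S$, we assume that $a_S=(a^p)_{p\in S}$ has a density and finite fourth moments. Its mean, covariance and second moment are denoted by $\mu_S$, $C_S$ and $R_S$. We write $\mathbb E_p$ for expectation given $p\in S$. By absorbing a matrix into $L_p$, we normalize $\mathbb E_p[a^pa^{p\top}]=I$.

For example, suppose that the views are independent Gaussian vectors given one of $K$ labels, with an arbitrary within-cluster covariance for each view and fixed Mahalanobis geometry of the means. Then (1) holds with $k=K$.

Let $N_p$ count the samples containing view $p$, and let $N_{pq}$ count those containing both $p$ and $q$. Let $n_c$ be the number of complete samples, and let $X_p\in\mathbb R^{N_p\times d_p}$ be the data matrix of view $p$. We take $n\to\infty$ with $m,k$ fixed and assume that
$$\tau_p=1-d_p/N_p$$
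converges to a number in $(0,1)$. In limiting formulas, $\tau_p$ denotes this limit.

A *method* outputs an encoder $E_p$ for each view, a matrix with $d_p$ rows and $o(n)$ columns. Its *overlap* $Q_p$ is the upper-left $k\times k$ block of the orthogonal projector onto the column space of $L_p^\top E_p$. For a fresh sample, the features $E_p^\top\mathbf x^p$ carry the same information as
$$Q_p^{1/2}a^p+(I-Q_p)^{1/2}\mathcal N(0,I).$$
The *clustering error* $\mathrm{err}_S(Q)$ is the least probability of mislabeling a fresh sample of pattern $S$ from its features. The features amount to observing $a^p$ in Gaussian noise of precision $Q_p(I-Q_p)^{-1}$. Hence, for $Q_p\prec I$, the error is continuous and nonincreasing in the positive semidefinite order.

A possibly randomized method is *equivariant* if the law of the column spaces of the $X_pE_p$ is unchanged by invertible linear changes of coordinates within the views. This expresses the absence of prior knowledge about $L_p$. A method is *second-order* if it uses only the sample means and second moments of each pattern. Patterns may first be split into a bounded number of batches of growing size. Multiset CCA, Gaussian maximum likelihood, and CCA after mean or least-squares imputation have both properties.

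We call a method *regular* if it is equivariant and second-order. When every $a_S$ is Gaussian given $S$, all equivariant methods count as regular.

**Definition 3.1** (Safeness in clustering error). A method with overlaps $Q$ is safe if $\mathrm{err}_S(Q)\le\mathrm{err}_S(Q')+o_P(1)$ for every pattern $S$ and the overlaps $Q'$ of every regular method.

The competitors include all regular methods that discard the incomplete samples.

### 3.2. Safe Clustering without Imputation

Let $U_p$ be the column space of $X_p$. Put $\mathcal H=\bigoplus_p\mathbb R^{N_p\times k}$, and let $\mathcal U\subset\mathcal H$ consist of the tuples $u=(u_p)$ whose $p$-th block has its columns in $U_p$. These are the training features that linear encoders can produce. Write $u_{(i)}$ for the stacked features of sample $i$, and consider
$$
\sum_{i=1}^n (u_{(i)}-\mu_{S_i})^\top C_{S_i}^{-1}(u_{(i)}-\mu_{S_i})-\sum_{p=1}^m\tau_p\|u_p\|_F^2
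=\langle u,Hu\rangle-2\langle f,u\rangle+\text{const}. \tag{2}
$$
This defines a symmetric operator $H$ on $\mathcal U$ and a vector $f\in\mathcal U$. The first term involves only observed views. The second corrects for the dimension.

We will show that everything recoverable lies near the span of the lowest eigenvectors of $H$ and the solution of $Hu=f$ on their complement. The algorithm searches over the unknown moments and compresses the resulting features on held-out data.

*Compression* on a batch works as follows. Whiten the features of each view so that their second moment on the batch is the identity. For each pattern, form the sample second moment of the vector $(1,\text{features})$ and subtract the identity. For view $p$, place its rows from all patterns side by side and keep the $k$ leading left singular directions.

**Algorithm 1** Safe Clustering without Imputation

**Input:** incomplete data and $k$. **Output:** encoders with $k$ columns.

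1. Set aside two batches, each containing a fraction $(\log n)^{-1/4}$ of every pattern.
2. For each candidate $(\mu_S,C_S)_S$ with $C_S\succ0$ and entries on the grid of mesh $1/\log n$ in $[-\log n,\log n]$:
   - Form $H$ and $f$ from the remaining samples.
   - Take the $\lceil n(\log n)^{-1/3}\rceil$ lowest eigenvectors of $H$ and the least-squares solution of $Hu=f$ on their complement.
   - For each view, take the encoder whose training features span the columns of their $p$-th blocks.
   - Compress on the first batch.
3. Concatenate the encoders of all candidates and compress on the second batch.

The grid has polylogarithmic size, so the running time is polynomial. The algorithm is equivariant and second-order.

### 3.3. Theoretical Analysis

For a tuple $\Gamma=(\Gamma_p)$ of positive semidefinite $k\times k$ matrices, let $\Gamma_S=\operatorname{diag}(\Gamma_p)_{p\in S}$ and define
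$$
V_p(\Gamma)=\mathbb E_p\big[(C_S^{-1}+\Gamma_S)^{-1}\big]_{pp},\qquad
\Phi_p(\Gamma)=\tau_p\big(V_p(\Gamma)^{-1}-I\big). \tag{3}
$$

**Theorem 3.2.** *The equation $\Gamma=\Phi(\Gamma)$ has a largest solution $\Gamma^*$. Put $Q_p^*=\Gamma_p^*(I+\Gamma_p^*)^{-1}$.*

*(a) Every regular method satisfies $Q_p\preceq Q_p^*+o_P(1)I$ for all $p$.*

*(b) Algorithm 1 satisfies $Q_p\to Q_p^*$ in probability for all $p$.*

*In particular, Algorithm 1 is safe, and the optimal limiting error is $\mathrm{err}_S(Q^*)$.*

We say that missingness is *random* if $S$ is independent of $(y,a)$. In that case we consider centered data and write $R_{pq}=\mathbb E[a^pa^{q\top}]$. When $\lim n_c/d_p>1$ for all $p$, let $\Gamma^c$ and $Q^c$ denote the quantities of Theorem 3.2 for the complete samples alone.

**Theorem 3.3.** *Suppose that missingness is random and $\mathbb Ea=0$. Let $\varrho$ be the spectral radius of the linear map*
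$$
\mathcal K(\Gamma)_p=\lim\Big(\frac1{d_p}-\frac1{N_p}\Big)\sum_{q\ne p}N_{pq}\,R_{pq}\Gamma_qR_{qp}. \tag{4}
$$

*(a) $\Gamma^*\neq0$ if and only if $\varrho>1$.*

*(b) Whenever $\Gamma^c$ is defined, $\Gamma^*\succeq\Gamma^c$. If view $p$ occurs in an incomplete pattern of positive probability, then $\Gamma_p^*\succeq(1+c)\Gamma_p^c$ for some $c>0$.*

The threshold depends on the patterns only through the counts $N_p$ and $N_{pq}$, so complete samples are unnecessary. By (b), even single-view samples strictly improve every direction of their view that was already learnable.

We now turn to imputation. Take $m=2$ and $k=1$, and suppose that the patterns are $\{1,2\}$ and $\{1\}$. Regress view 2 on view 1 using the complete samples, and fill in the fitted values. Let $\hat\Sigma$ be the second moment of the filled data, with weight $1$ on complete samples and weight $w$ on imputed ones. Choose the encoders to minimize
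$$
-2E_1^\top\hat\Sigma_{12}E_2+(E_1^\top\hat\Sigma_{11}E_1)(E_2^\top\hat\Sigma_{22}E_2). \tag{5}
$$
This is a weighted linear form of the spectral contrastive loss used by Tang & Liu (2022). Its minimizer is the leading canonical pair of $\hat\Sigma$. For $w=1$, this is also the leading canonical pair of the Gaussian maximum-likelihood covariance estimate (Anderson, 1957).

**Theorem 3.4.** *In this setting, suppose that missingness is random, $\mathbb Ea=0$, $\rho=\mathbb E[a^1a^2]\neq0$ and $\lim(d_1+d_2)/n_c<1$. For $w=0$, the overlaps converge to $Q_p^c$. For every $w>0$, there is $\epsilon>0$ such that*
$$
Q_p\le\max\{Q_p^c-\epsilon,\,0\}+o_P(1),\qquad p=1,2.
$$

The best common weight for the imputed samples is therefore zero, although the same samples are strictly valuable by Theorem 3.3. The proof identifies the cause. Imputation amplifies the directions that the complete samples cover poorly, and these carry the least signal. All proofs are in the appendix.

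## 4. Examples

The following are evaluations of the formulas above, with $k=1$ and random missingness.

**The value of single-view samples.** For two views,
$$
\varrho=\rho^2n_c\sqrt{\Big(\frac1{d_1}-\frac1{N_1}\Big)\Big(\frac1{d_2}-\frac1{N_2}\Big)}.
$$
Taking $N_p=n_c$ gives the threshold of Bao et al. (2019). Letting $N_p/n_c\to\infty$ gives the CCA threshold of Du et al. (2026). For $d_1=d_2=d$, the required number of complete samples falls from $d+d/\rho^2$ toward $d/\rho^2$.

**No complete samples.** Let all views have dimension $d$ and pairwise correlation $\rho$. If each sample contains a uniformly random set of $s$ views, then $\varrho=\rho^2(s-1)\big(ns/(md)-1\big)$.

**The right weights.** For two views, (2) is, after rescaling the views, the quadratic form of CCA on zero-filled data. A sample containing only view $p$ receives the weight
$$
\frac{(1-\tau_p)(1-\rho^2)}{(1-\tau_p)(1-\rho^2)+\rho^2}.
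$$

**Size of the effect.** Take balanced labels $y=\pm1$ and $a^p=\theta y+\sqrt{1-\theta^2}\,\mathcal N(0,1)$, with $\rho^2=\theta^4=0.8$. Let $d_1=d_2=d$, $N_2=n_c=2.2d$ and $N_1=10d$. The complete samples have $\varrho=0.96$. Discarding the other samples, or imputing them with any weight, gives a limiting error of 50%. With all samples, (3) gives $\Gamma^*\approx(0.70,0.59)$, and the error of Algorithm 1 on a fresh complete sample is about 15%.

## 5. Conclusion

We computed the value of incomplete samples for clustering with linear encoders, attained it by a safe algorithm, and showed that weighted least-squares imputation turns this value into a loss. The results assume Gaussian nuisance coordinates and equivariance. For non-Gaussian semantics, higher-order methods may do better. Theorem 3.4 does not cover neighbor-based imputation or weights that depend on the features. Extending the analysis to these cases and to nonlinear encoders is left open.

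## References

Anderson, T. W. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *JASA*, 1957.

Ando, T. Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.*, 1979.

Bally, V. and Caramellino, L. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 2016.

Bao, Z., Hu, J., Pan, G., and Zhou, W. Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case. *Ann. Statist.*, 2019.

Bykhovskaya, A. and Gorin, V. High-dimensional canonical correlation analysis. arXiv:2306.16393, 2023.

Du, H., Hu, H., and Lepsveridze, S. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.

Even, B. Clustering Gaussian mixtures with missing data: Computational and statistical thresholds. arXiv:2612.03565, 2026.

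Keup, C. and Zdeborová, L. Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions. arXiv:2407.03522, 2024.

Li, Y.-F. and Zhou, Z.-H. Towards making unlabeled data never hurt. *IEEE TPAMI*, 2014.

Lin, Y., Gou, Y., Liu, Z., Li, B., Lv, J., and Peng, X. Completer: Incomplete multi-view clustering via contrastive prediction. *CVPR*, 2021.

Lu, Y. M. and Li, G. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Information and Inference*, 2020.

Nakada, R., Gulluk, H. I., Deng, Z., Ji, W., Zou, J., and Zhang, L. Understanding multimodal contrastive learning and incorporating unpaired data. arXiv:2302.06232, 2023.

Saade, A., Krzakala, F., and Zdeborová, L. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.

Silverstein, J. W. and Bai, Z. D. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

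Stein, C. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

Tang, H. and Liu, Y. Deep safe incomplete multi-view clustering: Theorem and algorithm. *ICML*, 2022.

Tran, C. and Li, X. Inference for directions in canonical correlation analysis with partially paired data. arXiv:2610.27320, 2026.

Wachter, K. W. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 1980.

Xu, J., Li, C., Ren, Y., Peng, L., Mo, Y., Shi, X., and Zhu, X. Deep incomplete multi-view clustering via mining cluster complementarity. *AAAI*, 2022.

Yang, X., Sen, S., and Lu, Y. M. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.

## A. Proofs

We condition on the patterns, whose counts may be assumed to be $n\mathbb P(S)+O(\sqrt n)$. By equivariance we take $L_p=I$, so that $X_p=[A_p,\Xi_p]$. From now on $a$ denotes $(A_p)_p\in\mathcal H$, and $U=(U_p)_p$. The training feature spaces of an equivariant method are functions of $U$ and an independent seed, on which we also condition.

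For an operator $M$ on $\mathcal H$, let $\operatorname{tr}_pM$ be the average of its $k\times k$ diagonal blocks over the $N_p$ rows of view $p$. Operators on subspaces are extended by zero. The letter $c$ denotes positive constants.

### A.1. Proof of Theorem 3.2

We first establish six lemmas. They apply equally to the training part of Algorithm 1, which has the same pattern proportions and the same limiting $\tau_p$.

**Lemma A.1.** *The map $\Phi$ is monotone and concave, and $\Phi(0)\succeq0$. For positive semidefinite tuples, the following hold.*

1. *If $\Gamma\preceq\Phi(\Gamma)$ and $\Gamma'\succeq\Phi(\Gamma')+cI$, then $\Gamma\preceq\Gamma'$.*
2. *There is a fixed point $\Gamma^*$ that dominates every $\Gamma$ with $\Gamma\preceq\Phi(\Gamma)$.*
3. *For each $t\in(0,1)$, there is $c>0$ with $\Phi(t\Gamma^*)\succeq(1+c)t\Gamma^*$.*
4. *The range of $\Gamma_p^*$ lies in the span $\mathcal V_p$ of the vectors $\mu_S^p$ and the ranges of $(R_S-I)_{pq}\Gamma_q^*$, over patterns $S\ni p$ and $q\in S$.*

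*Proof.* Lagrange multipliers give
$$
u^\top V_p(\Gamma)^{-1}u=\min\Big\{\mathbb E_p\,x_S^\top(C_S^{-1}+\Gamma_S)x_S:\ \mathbb E_p\,x_S^p=u\Big\}. \tag{6}
$$
This is a minimum of increasing affine functions of $\Gamma$, which proves monotonicity and concavity. Also $V_p(0)\preceq I$, so $\Phi(0)\succeq0$. Taking $x_S$ equal to $u$ in block $p$ and zero elsewhere gives
$$
\Phi_p(\Gamma)\preceq\tau_p\Gamma_p+c_0I. \tag{7}
$$

For item 1, let $t$ be minimal with $\Gamma\preceq t\Gamma'$. If $t>1$, then $\Gamma\preceq\Phi(t\Gamma')\preceq t\Phi(\Gamma')\preceq t\Gamma'-cI$, contradicting minimality.

For item 2, (7) shows that a large multiple of $I$ can serve as $\Gamma'$. Its iterates under $\Phi$ decrease to a fixed point, and they all dominate every $\Gamma$ with $\Gamma\preceq\Phi(\Gamma)$.

For item 3, concavity gives $\Phi_p(t\Gamma^*)-t\Gamma_p^*\succeq0$. Let $u$ be in its kernel. The concave function $s\mapsto u^\top\Phi_p(s\Gamma^*)u$ then equals $s\,u^\top\Gamma_p^*u$ on $[0,1]$. Being rational, it does so for all $s\geq0$. By (7), $\Gamma_p^*u=0$. This inclusion of kernels proves item 3.

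For item 4, let $u\perp\mathcal V_p$, embed it in block $p$, and take $x_S=C_Su=R_Su$ in (6). This choice is feasible, and $\Gamma_S^*x_S=\Gamma_S^*u$. Its value is $\|u\|^2+u^\top\Gamma_p^*u$. Hence $u^\top\Gamma_p^*u\le\tau_pu^\top\Gamma_p^*u$, so $\Gamma_p^*u=0$. ∎

**Lemma A.2.** *Suppose an event concerning a second-order method has vanishing probability when $a_S\sim\mathcal N(\mu_S,C_S)$. Then it has vanishing probability in the general model.*

*Proof.* By rotation invariance of the nuisance coordinates, the statistics of a batch arise from the batch sum of $(a_S,a_Sa_S^\top)$ through a Markov kernel that does not depend on the law of $a_S$.

We use Prokhorov's theorem (see Bally & Caramellino, 2016): for i.i.d. vectors of finite variance, the central limit theorem holds in total variation if some partial sum has a density. It applies because $a_S$ has a density and fourth moments. The centered and scaled batch sums thus converge in total variation to nondegenerate Gaussians in both models, with the same centering. These limits are mutually absolutely continuous, which proves the claim. ∎

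We assume from now on that $a$ is Gaussian.

**Lemma A.3.** *Let $F\subseteq U_p$ be the training feature space of an equivariant method, with projector $P_F$, and put $q_p=A_p^\top P_FA_p/N_p$. Then*
$$Q_p=\tau_pq_p\big(I-(1-\tau_p)q_p\big)^{-1}+o_P(1).$$

*Proof.* Drop the index $p$. Given $(a,U)$, write $\Xi=P_A\Xi+U_\perp Z$, where $U_\perp$ is an orthonormal basis of the complement of $\operatorname{col}A$ in $U$. The two summands are independent, and $ZZ^\top$ is Wishart of order $d-k$ with $N-k$ degrees of freedom.

The encoder $(e_1,e_2)$ that produces $u\in F$ has
$$e_2=Z^{-1}U_\perp^\top u,\qquad e_1=A^\dagger u-A^\dagger\Xi e_2.$$
The compression of $(ZZ^\top)^{-1}$ to a fixed subspace of dimension $\ell=o(n)$ is inverse Wishart with $N-d+\ell$ degrees of freedom. Hence $\|e_2\|^2=(1+o_P(1))\|U_\perp^\top u\|^2/(\tau N)$, uniformly on $F$. On the space of these $e_2$, the Gaussian matrix $A^\dagger\Xi$ has norm $o_P(1)$. Finally, $A^\top A/N\to I$.

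Up to an isometry and a vanishing perturbation, the encoder space is therefore $F$ with its component orthogonal to $A$ stretched by $\tau^{-1/2}$. This multiplies the squared cotangent of each principal angle by $\tau$, which is the stated formula. ∎

The next lemma is the key step.

**Lemma A.4.** *Let an operator $M$ on $\mathcal U$ and a vector $u\in\mathcal U$ be functions of $U$, with $\|M\|\le1$ and $\|u\|\le\sqrt n$. Then*
$$
\langle Ha-f,\;Ma+u\rangle=\operatorname{tr}M+O_P(\sqrt n).
$$

*Proof.* Given $a$, the spaces $U_p$ are independent and uniform among the $d_p$-dimensional spaces containing $\operatorname{col}A_p$. In polar coordinates, Lebesgue measure on $N\times k$ matrices is proportional to $\det(T)^{(N-k-1)/2}dT$ times the uniform measure on frames, where $T=A^\top A$. Comparing this expression in dimensions $N_p$ and $d_p$ shows that the density of $a$ given $U$, on $\mathcal U$, is proportional to
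$$
\exp\Big(-\tfrac12\sum_i(a_{(i)}-\mu_{S_i})^\top C_{S_i}^{-1}(a_{(i)}-\mu_{S_i})\Big)\prod_p\det(A_p^\top A_p)^{(N_p-d_p)/2}.
$$
Its negative logarithmic gradient is $Ha-f+e$, where $e_p=\tau_pA_p\big(I-N_p(A_p^\top A_p)^{-1}\big)$. In every fixed moment, $A_p^\top A_p/N_p=I+O(n^{-1/2})$ and its inverse is bounded. Hence $\mathbb E\|e\|^4=O(1)$.

Let $Y=\langle Ha-f,Ma+u\rangle-\operatorname{tr}M$. The density is continuously differentiable with Gaussian tails. Integrating the vector field $Y\cdot(Ma+u)$ by parts gives
$$
\mathbb EY^2=\mathbb E\langle\nabla Y,Ma+u\rangle-\mathbb E\big[Y\langle e,Ma+u\rangle\big].
$$
Since $\|H\|=O(1)$ and $\|f\|=O(\sqrt n)$, the right side is $O(n)+O(\sqrt{n\,\mathbb EY^2})$. Thus $\mathbb EY^2=O(n)$. ∎

We record its consequences. For $0<\delta\le1$, let $\Pi$ project onto the eigenvalues of $H$ that are at most $\delta$. Let $H^+$ be the inverse of $H$ on the complement. Split $a=\hat a+\tilde a$, where
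$$\hat a=\Pi a+H^+f,\qquad \tilde a=H^+(Ha-f).$$
For every bounded operator $T$ that is a function of $U$, Lemma A.4 and rescaling give
$$
\langle\tilde a,T\hat a\rangle=O_P(\sqrt n/\delta^2),\qquad
\langle\tilde a,T\tilde a\rangle=\operatorname{tr}(H^+T)+O_P(\sqrt n/\delta^2). \tag{8}
$$
Here we used $\operatorname{tr}(H^+T\Pi)=0$. In particular, up to $O_P(n^{-1/2}\delta^{-2})$,
$$
\tilde A_p^\top\tilde A_p/N_p=\operatorname{tr}_pH^+,\qquad
\hat A_p^\top\hat A_p/N_p=I-\operatorname{tr}_pH^+. \tag{9}
$$
Moreover,
$$
\operatorname{rank}\Pi=O_P(\delta n+\sqrt n/\delta). \tag{10}
$$
To prove (10), split $\Pi=\Pi_0+\Pi_-$ according to whether the eigenvalue is at least $-\delta$. Lemma A.4 with $M=0$ and $u$ parallel to $\Pi_0f$ gives $\|\Pi_0f\|\le\delta\|a\|+O_P(1)$. With $M=\Pi_0$ and $u=0$, it then gives $\operatorname{rank}\Pi_0=O_P(\delta n+\sqrt n)$. With $Ma+u=H^{-1}\Pi_-(Ha-f)$, the inner product is nonpositive, so $\operatorname{rank}\Pi_-=O_P(\sqrt n/\delta)$.

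**Lemma A.5.** *Let $B$ be a bounded deterministic symmetric operator on $\mathcal H$. Let $W_p\subset\mathbb R^{N_p}$ be independent uniform subspaces of codimension $\tau_pN_p+O(1)$. Let $G$ be the inverse of the compression of $B-z$ to $\bigoplus_pW_p^k$, where $z$ is bounded and $\varepsilon=\operatorname{Im}z\in(0,1]$. Let $\Omega$ act on each row of view $p$ as $\tau_p(\operatorname{tr}_pG)^{-1}$. For every bounded deterministic $\Lambda$,*
$$
n^{-1}\operatorname{tr}\big[\Lambda\big((B-z+\Omega)G-I\big)\big]=O_P(\varepsilon^{-4}n^{-1/2}).
$$

*Proof.* Realize each $W_p$ as the orthogonal complement of independent standard Gaussian vectors $g_j$. Let $J_j$ map $u\in\mathbb C^k$ to $g_ju^\top$ in the corresponding block. Let $G_j$ be defined like $G$ with constraint $j$ removed.

For any $b$, the vector $x=Gb$ satisfies $(B-z)x=b-\sum_jJ_j\lambda_j$ for some multipliers $\lambda_j$. Thus $x=G_j(b-J_j\lambda_j)$, and the constraint $J_j^\top x=0$ determines $\lambda_j$. It follows that
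$$
(B-z)G=I-\sum_jJ_j(J_j^\top G_jJ_j)^{-1}J_j^\top G_j. \tag{11}
$$
For $M$ independent of $g_j$, we have $J_j^\top MJ_j/N_p=\operatorname{tr}_pM+O(\|M\|/\sqrt n)$ in every fixed moment. The difference $G-G_j$ has rank at most $k$ and norm at most $2/\varepsilon$. The imaginary part of each resolvent is at least $c\varepsilon$ on its subspace. Hence the inverses of $J_j^\top G_jJ_j/N_p$ and $\operatorname{tr}_pG$ are $O(1/\varepsilon)$ in every fixed moment.

Multiply (11) by $\Lambda$ and take traces. Each summand equals $\operatorname{tr}[(\operatorname{tr}_pG)^{-1}\operatorname{tr}_p(G\Lambda)]$ with mean error $O(\varepsilon^{-4}n^{-1/2})$. Summing proves the claim. ∎

**Lemma A.6.** *If $\delta\to0$ and $\delta\ge1/\log n$, then $\operatorname{tr}_pH^+\to V_p^*:=\tau_p(\tau_pI+\Gamma_p^*)^{-1}$ in probability.*

*Proof.* Let $\eta\to0$ with $\eta\ge(\log n)^{-2}$, and put $\hat V_p(\eta)=\operatorname{tr}_p[(\max\{H,0\}+\eta)^{-1}]$. Apply (9) and (10) with cutoff $n^{-1/8}$. They show that all but $O_P(n^{7/8})$ eigenvalues of $H$ are positive and that $\hat V_p\preceq(1+o_P(\eta^2))I$. Also $\hat V_p\succeq cI$, because $H$ is bounded. Hence
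$$\hat\Gamma_p=\eta I+\tau_p(\hat V_p^{-1}-I)$$
is bounded and, with probability tending to one, positive definite.

Apply Lemma A.5 with $B$ the operator of the quadratic form (2) on all of $\mathcal H$, with $W_p=\operatorname{col}\Xi_p$, and with $z=-\eta+i\eta^4$. The space $W_p$ has codimension $k$ in $U_p$, so $\operatorname{tr}_pG=\hat V_p+O_P(\eta^2)$. On a sample of pattern $S$, the operator $B-z+\Omega$ therefore equals $C_S^{-1}+\hat\Gamma_S+O_P(\eta^2)$.

Let $\Lambda$ act as a fixed elementary matrix on all samples of that pattern. We find that their average diagonal block of $G$ is $(C_S^{-1}+\hat\Gamma_S)^{-1}+O_P(\eta^2)$. Averaging over patterns gives
$$
\hat\Gamma=\eta I+\Phi^{(n)}(\hat\Gamma)+O_P(\eta^2),
$$
where $\Phi_p^{(n)}=(1+o(1))\Phi_p$ uses the finite-sample $\tau_p$.

Every limit point of $\hat\Gamma$ is thus a fixed point of $\Phi$, so it is at most $\Gamma^*$. Conversely, fix $t<1$. Item 3 of Lemma A.1 gives $t\Gamma^*\preceq\Phi^{(n)}(t\Gamma^*)$ for large $n$. Item 1, applied to $\Phi^{(n)}$, gives $\hat\Gamma\succeq t\Gamma^*$ with probability tending to one. Therefore $\hat V_p(\eta)\to V_p^*$. The claim follows from (10), since
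$$
\hat V_p(\sqrt\delta)-O_P(\sqrt\delta)I\preceq\operatorname{tr}_pH^+\preceq(1+\delta)\hat V_p(\delta^2).\qquad∎
$$

We now prove Theorem 3.2. The existence of $\Gamma^*$ is part of Lemma A.1.

*Proof of (a).* Let $F$ be the training feature space of view $p$. Choose $\delta\to0$ with $\delta\ge1/\log n$ and $\dim F=o(\delta n)$. By (8), $\|P_F\tilde A_p\|_F^2\le k\dim F/\delta+o_P(n)=o_P(n)$. Then (9) and Lemma A.6 give
$$
q_p=\hat A_p^\top P_F\hat A_p/N_p+o_P(1)\preceq I-V_p^*+o_P(1)I.
$$
The map in Lemma A.3 is operator monotone and sends $I-V_p^*$ to $Q_p^*$. ∎

*Proof of (b).* Set $\delta=1/\log n$. By Lemma A.4 and (10),
$$
\|H\hat a-f\|^2=\|\Pi(Ha-f)\|^2=\operatorname{tr}(\Pi H)+O_P(\sqrt n)=O_P(\delta^2n).
$$
Let $H',f'$ belong to the grid point nearest the true moments. Since $\|\hat a\|=O_P(\sqrt n)$ by (9), we get $\|H'\hat a-f'\|=O_P(\delta\sqrt n)$.

By (10) with cutoff $2\sqrt\delta$, all eigenvalues of $H'$ that Step 2 does not retain exceed $\sqrt\delta$, with probability tending to one. Hence $\hat a$ is within $O_P(\sqrt{\delta n})$ of the span of the retained vectors. The resulting feature space $F$ satisfies
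$$
A_p^\top(I-P_F)A_p/N_p\preceq\tilde A_p^\top\tilde A_p/N_p+o_P(1)I=V_p^*+o_P(1).
$$
Lemma A.3 and part (a) show that its overlap tends to $Q_p^*$.

We next show that compression preserves this limit. Take an orthonormal basis of the encoder space of view $p$, and let $O_p$ be its first $k$ rows, so that $Q_p=O_pO_p^\top$. The batch size is of larger order than the number of features, so their sample moments converge in operator norm. The matrix used for view $p$ is therefore, up to $o_P(1)$,
$$
O_p^\top\big[\mu_S^p,\ (R_S-I)_{pq}O_q\big]_{S\ni p,\ q\in S}.
$$
This matrix has rank at most $k$. If $P$ projects onto the retained directions, then $I-P$ annihilates it up to $o_P(1)$. Multiplying its blocks on the right by $O_q^\top$ shows that $(I-P)O_p^\top u\to0$ for $u\in\mathcal V_p$. The same holds for $u\in\ker\Gamma_p^*$, because $\|O_p^\top u\|^2\to0$. By item 4 of Lemma A.1, these two spaces span $\mathbb R^k$. The new overlap $O_pPO_p^\top$ therefore tends to $Q_p^*$.

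Concatenation in Step 3 cannot decrease overlaps and yields polylogarithmically many features. By (a), their overlaps again tend to $Q_p^*$. The second compression preserves this limit. ∎

### A.2. Proof of Theorem 3.3

*Proof.* Here $C_S=R_S$ and $\Phi(0)=0$. The derivative of $\Phi$ at zero is
$$
\mathcal L(\Gamma)_p=\tau_p\mathbb E_p[R_S\Gamma_SR_S]_{pp}=\tau_p\Gamma_p+(1-\tau_p)\mathcal K(\Gamma)_p.
$$
Concavity gives $\Phi\preceq\mathcal L$. In the other direction, $V^{-1}-I\succeq I-V$ and
$$R_S-(R_S^{-1}+\Gamma_S)^{-1}\succeq\frac{R_S\Gamma_SR_S}{1+\|R_S\|\|\Gamma\|}.$$
Together these give $\Phi(\Gamma)\succeq\mathcal L(\Gamma)/(1+O(\|\Gamma\|))$.

The map $\mathcal K$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, it has a nonzero eigenvector $\Gamma^0\succeq0$ with eigenvalue $\varrho$. If $\varrho>1$, then $t\Gamma^0\preceq\Phi(t\Gamma^0)$ for small $t>0$, so $\Gamma^*\neq0$. Conversely, item 3 of Lemma A.1 gives $\mathcal L(\Gamma^*)\succeq(1+c)\Gamma^*$, and hence $\mathcal K(\Gamma^*)\succeq(1+c)\Gamma^*$. If $\Gamma^*\ne0$, this forces $\varrho>1$. This proves (a).

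For (b), put $\nu=\lim n_c/N_p$, $\tau^c=\lim(1-d_p/n_c)$ and $\psi(t)=t(tI+\Gamma_p^c)^{-1}$. Then $\tau_p=\nu\tau^c+1-\nu$. The complete pattern contributes $\psi(\tau^c)$ to $V_p(\Gamma^c)$. Every other pattern contributes at most $\psi(1)$, as one sees by setting $\Gamma_q=0$ for $q\ne p$. Thus
$$
V_p(\Gamma^c)\preceq\nu\psi(\tau^c)+(1-\nu)\psi(1)\preceq\psi(\tau_p).
$$
If $\nu<1$, the last inequality is strict on the range of $\Gamma_p^c$, because $t/(t+\gamma)$ is strictly concave in $t$ for $\gamma>0$. Hence $\Phi_p(\Gamma^c)\succeq\Gamma_p^c$, with an extra factor $1+c$ when $\nu<1$. Finally, $\Gamma^*\succeq\Phi(\Gamma^c)$ by Lemma A.1. ∎

### A.3. Proof of Theorem 3.4

*Proof.* By Lemma A.2 we may take $a=(A_1,A_2)$ Gaussian. Put
$$r=\rho^2,\qquad\beta_p=\lim n_c/d_p-1,\qquad\tau=\tau_2,\qquad\alpha=1-\tau,\qquad\alpha_1=1-\tau_1.$$
For the complete samples, the fixed-point equations read $\Gamma_1=r\beta_1/(1-r+1/\Gamma_2)$ and symmetrically. Their largest solution is zero if $r^2\beta_1\beta_2\le1$. Otherwise,
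$$
\frac1{\Gamma_2^c}=\frac{(1-r)(1+r\beta_1)}{r^2\beta_1\beta_2-1},\qquad
\Gamma_1^c=\frac{r\beta_1}{1-r+1/\Gamma_2^c}. \tag{12}
$$

**The case $w=0$.** If $r^2\beta_1\beta_2\le1$, apply Theorem 3.2(a) to the complete samples. Otherwise, let $s_p=(1+r\beta_p)/(1+\beta_p)$. Bao et al. (2019) show that the largest squared sample canonical correlation tends to $s_1s_2/r$, and that the second has a strictly smaller limit.

On a canonical pair with correlation $s$, the operator $(1-r)H$ of the complete samples has diagonal entries tending to $s_1,s_2$ and off-diagonal entry $-\rho s$. All but one of its eigenvalues are therefore bounded below by a positive constant. The exceptional eigenvector has the leading canonical variates as its blocks. Since $f=0$, these variates span the blocks of $\hat a$. The argument for Theorem 3.2(b) gives $Q_p\to Q_p^c$.

From now on, $w>0$.

**Step 1: the eigenproblem.** Let $h$ be the principal block, on the complete samples, of the projector onto $U_1$. Let $P$ project onto its range. Direct substitution in (5) shows that the view-2 feature vector $x$ maximizes
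$$
\frac{x^\top Mx}{x^\top(I-P)x}\quad\text{over }x\in U_2,\qquad M=P+w(h^\dagger-P).
$$
The maximum $\lambda_n$ is bounded above and away from zero with probability tending to one, because $\lim(d_1+d_2)/n_c<1$ and $r<1$.

The view-1 feature vector is the element of $U_1$ that equals $Px$ on the complete samples. Let $A_1^c$ be the restriction of $A_1$ to those samples. The training overlaps are
$$
q_p=\frac{\langle x,b\rangle^2}{N_p\,x^\top Dx},\qquad
(D,b)=\begin{cases}(h^\dagger,\ h^\dagger A_1^c),&p=1,\\ (I,\ A_2),&p=2.\end{cases}
$$

The space $U_1$ is uniformly distributed. Hence the spectral distribution of $h$ converges (Wachter, 1980), and its nonzero eigenvalues stay bounded away from zero. Write $\mathsf E$ for the average under the limit law and $\mathsf E_+$ for the average given $h>0$. Symmetry and the mean of an inverse Wishart matrix give
$$\mathsf E_+h=\lim\frac{n_c}{N_1},\qquad \mathsf E_+h^{-1}=\lim\frac{N_1-d_1}{n_c-d_1}.$$
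Their product exceeds one, so $h$ is not constant on $\{h>0\}$.

Given $U_1$, the vector $A_1$ is a factor $1+o_P(1)$ times an isotropic Gaussian vector in $U_1$ of variance $1/\alpha_1$. In bounded quadratic forms we may therefore treat $(A_1^c,A_2)$ as Gaussian, with
$$
\operatorname{Cov}(A_2,A_1^c)=\rho h/\alpha_1,\qquad \operatorname{Cov}(A_2)=v(h):=1-r+rh/\alpha_1.
$$
Note that $\mathsf Ev=1$. Also $U_2=\operatorname{span}(A_2)+W$, where $W$ is an independent uniform subspace.

**Step 2: a regularized comparison vector.** Fix $p$ and $Q_0>0$, and suppose that $\mathbb P(Q_p\ge Q_0)$ does not tend to zero. By compactness there is $\lambda$ such that, for every $\delta>0$, the event
$$\{Q_p\ge Q_0,\ |\lambda_n-\lambda|\le\delta^2\}$$
has nonvanishing probability. We work on this event, with $\delta$ small and fixed. The constants in $O(\delta)$ and the constants $c$ below do not depend on $\delta$.

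Put $T=(\lambda+\delta^2)(I-P)-M+\delta D$. On $U_2$, we have $T\succeq\delta D$, and $T$ is positive definite uniformly in $n$. Moreover, $x^\top Tx\le\delta(1+O(\delta))x^\top Dx$.

Let $G$ be the inverse of the compression of $T$ to $W$, and set $\zeta=A_2-GTA_2$. This vector is $T$-orthogonal to $W$. Cauchy–Schwarz on $U_2$ gives
$$
q_p\le\frac{\delta(1+O(\delta))}{N_p}\Big(b^\top Gb+\frac{\langle\zeta,b\rangle^2}{\zeta^\top T\zeta}\Big). \tag{13}
$$

**Step 3: limits.** Apply Lemma A.5 conditionally on $U_1$ and let $z\to0$. With $\omega=\tau n_c/\operatorname{tr}G$, it gives
$$n_c^{-1}\operatorname{tr}\big[\psi(h)\big((T+\omega)G-I\big)\big]\to0$$
for every continuous $\psi$. The same holds with $T+sD$ in place of $T$ for small $s$. Second derivatives in $s$ are bounded, so we may differentiate at $s=0$.

Choose realizations in our event along which these limits hold and $\omega$ and its derivative $\omega'\ge0$ converge. Since $G$ is positive semidefinite and bounded, localizing $\psi$ shows that $T+\omega$ is positive on the limiting support. With $\varphi=\omega/(T+\omega)$, we obtain
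$$
\frac{\operatorname{tr}(\psi G)}{n_c}\to\frac{\mathsf E[\psi\varphi]}{\omega},\qquad
\frac{\operatorname{tr}(\psi GDG)}{n_c}\to\frac{\mathsf E[\psi(D+\omega')\varphi^2]}{\omega^2}.
$$
Taking $\psi=1$ gives $\mathsf E\varphi=\tau$ and $\omega'(\tau-\mathsf E\varphi^2)=\mathsf E[D\varphi^2]$. In particular, $\tau>\mathsf E\varphi^2$. Define
$$
\sigma^2=\frac{\mathsf E[v(1-\varphi)^2]}{\tau-\mathsf E\varphi^2}.
$$
Concentration of Gaussian quadratic forms now yields
$$
\frac{\zeta^\top T\zeta}{n_c}\to\omega(1-\mathsf E[v\varphi]),\qquad
\frac{\zeta^\top D\zeta}{n_c}\to\mathsf E[D\varphi^2(v+\sigma^2)].
$$
Similarly, $\langle\zeta,b\rangle/N_p$ tends to $\rho\,\mathsf E_+\varphi$ for $p=1$, and to $\mathsf E[v\varphi]$ for $p=2$.

Since $T\le-1/2$ on $\{h>0\}$, we have $\omega\ge1/2$. Since $T$ is bounded, $\omega=O(1)$. Hence $b^\top Gb=O(n)$, uniformly in $\delta$. Because $q_p$ is bounded below, (13) forces $\zeta^\top T\zeta=O(\delta n)$. Using also $\zeta^\top T\zeta\ge\delta\zeta^\top D\zeta$, we conclude that
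$$
\mathsf E[v\varphi]=1-O(\delta),\qquad
q_p\le\frac{\langle\zeta,b\rangle^2}{N_p\,\zeta^\top D\zeta}+O(\delta). \tag{14}
$$

**Step 4: the imputed samples increase $\sigma^2$.** On $\{h>0\}$, we have $\varphi\ge1$ and $dT/dh\ge w/2$. Thus $d\varphi/dh\le-w/(2\omega)$, whereas $v$ increases linearly in $h$. The covariance of $v$ and $\varphi$ under $\mathsf E_+$ is therefore at most $-c$.

Let $\bar v$ and $\bar\varphi$ be the conditional means given whether $h>0$. The variable $\bar v$ takes the values $1-r$ and $1+r\beta_1$, with mean $1$ and variance $r^2\beta_1$. Write $\bar\varphi=\tau+t(\bar v-1)$. Then
$$1-O(\delta)=\mathsf E[v\varphi]\le\tau+tr^2\beta_1-c.$$
For small $\delta$, this gives $t\ge t_0+c$, where $t_0=\alpha/(r^2\beta_1)$.

Jensen's inequality gives $\tau-\mathsf E\varphi^2\le\tau\alpha-t^2r^2\beta_1$. On $\{h=0\}$ we have $1-\varphi=\alpha+rt$. Under the law tilted by $v$, this event has odds $(1-r)\beta_1/(1+r\beta_1)$, and $1-\varphi$ has mean $O(\delta)$. Applying Cauchy–Schwarz on its complement yields
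$$
\sigma^2\ge\frac{(1-r)\beta_1(\alpha+rt)^2/(1+r\beta_1)-O(\delta)}{\tau\alpha-t^2r^2\beta_1}. \tag{15}
$$

The denominator is positive. It is smaller than its value at $t_0$, which is $\alpha^2(r^2\beta_1\beta_2-1)/(r^2\beta_1)$. If $r^2\beta_1\beta_2\le1$, this is a contradiction, so $Q_p\to0$.

Otherwise, the right side of (15) without the $O(\delta)$ term is strictly increasing in $t$. By (12), it equals $1/\Gamma_2^c$ at $t_0$. Hence, for small $\delta$,
$$
\sigma^2\ge1/\Gamma_2^c+c_1, \tag{16}
$$
where $c_1>0$ depends only on the model and $w$.

**Step 5: both encoders are worse.** For $p=2$, the reciprocal of the ratio in (14) tends to
$$
\frac{\mathsf E[\varphi^2(v+\sigma^2)]}{(\mathsf E[v\varphi])^2}\ge1+\tau\sigma^2-O(\delta).
$$
For $p=1$, both $\varphi^2$ and $(v+\sigma^2)/h$ decrease in $h$. By Chebyshev's association inequality and Jensen's inequality, the limit of the reciprocal satisfies
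$$
\frac{\alpha_1\mathsf E_+[\varphi^2(v+\sigma^2)/h]}{r(\mathsf E_+\varphi)^2}
\ge\frac{\alpha_1}{r}\,\mathsf E_+\frac{v+\sigma^2}{h}
=1+\frac{\tau_1(1-r+\sigma^2)}{r\beta_1}.
$$
Insert (16), apply Lemma A.3, and let $\delta\to0$. We obtain
$$
\frac{Q_0}{1-Q_0}\le
\begin{cases}
r\beta_1/(1-r+1/\Gamma_2^c+c_1),&p=1,\\
1/(1/\Gamma_2^c+c_1),&p=2.
\end{cases}
$$
By (12), each bound is strictly smaller than $\Gamma_p^c$. Therefore $Q_0\le Q_p^c-\epsilon$ for some $\epsilon>0$ that depends only on the model and $w$. ∎
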